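\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\SRF}{\mathrm{SRF}}
\newcommand{\eps}{\varepsilon}
\title{Stability of Single-Snapshot ESPRIT at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Single-snapshot ESPRIT estimates $n$ frequencies from $\Omega+1$ noisy
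Fourier samples. Its super-resolution guarantees, including a recent theorem
of Huang and Liu, assume that the noise lies below a threshold set by the
worst clump of frequencies. We remove this assumption. If the singular value
decomposition is cut at a gap just above the noise level and
$\Omega\gtrsim n^{7/2}$, then ESPRIT is backward stable for arbitrary
frequencies, amplitudes and noise, with constants polynomial in $n$.
Each clump is therefore recovered at its own rate, whether or not the others
can be resolved. For a clump of $m$ frequencies with super-resolution factor
$\SRF$ and noise of size $\delta$, the error is
$\mathcal O(\Omega^{-1}\SRF^{2m-2}\delta)$ when
$\delta\lesssim\SRF^{-(2m-2)}$. Each frequency is still located within
$\mathcal O(\Omega^{-1}(\SRF^{m-1}\delta)^{1/m})$ up to the noise level at
which the clump can be erased. For positive amplitudes it is located within
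\[
 \mathcal O\bigl(\Omega^{-1}\delta^{1/(2m-1)}\bigr)
\]
without any minimum separation, and this rate is minimax optimal.
An explicit example shows that ESPRIT of fixed order $n$ does not have these
properties.
\end{abstract}

\section{Introduction}

Array processing, imaging and spectroscopy all lead to the task of splitting
a short noisy record into pure tones. With one snapshot, the data are
\begin{equation}\label{eq:model}
 y_k=\sum_{j=1}^n a_jz_j^k+\eta_k,\qquad z_j=e^{-2\pi i\omega_j},
 \qquad k=0,\ldots,\Omega=2M.
\end{equation}
The unknown frequencies $\cX=\{\omega_1,\ldots,\omega_n\}$ are distinct
points of $\T=\mathbb R/\mathbb Z$, the amplitudes $a_j$ are nonzero complex
numbers, and $\eta$ is noise. We call the $z_j$ nodes. For a subset
$\cC\subseteq\cX$ with minimum separation $\Delta_\cC$, put
\[
 \SRF_\cC:=(\Omega\Delta_\cC)^{-1},\qquad
 a_\cC:=\min_{\omega_j\in\cC}|a_j|,
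\]
with $\SRF_\cC=0$ for a singleton. We abbreviate $\SRF=\SRF_\cX$ and
$a_{\min}=a_\cX$.

ESPRIT~\cite{RK} is one of the standard methods for this problem. Its
deterministic stability for well-separated frequencies was studied by Aubel
and B\"olcskei~\cite{AB} and by Fannjiang~\cite{Fannjiang}. Li, Liao and
Fannjiang~\cite{LLF} treated separated clumps of at most $n^\star$
frequencies. Huang and Liu~\cite[Theorem~2.1]{HL} recently sharpened that
analysis. With $\mathcal H(\eta)=(\eta_{p+q})_{0\le p,q\le M}$, they bound
the matching error by
\begin{equation}\label{eq:HL}
 \mathcal O\Bigl(\SRF^{2n^\star-2}
 \frac{\|\mathcal H(\eta)\|_2}{a_{\min}M}\Bigr)
 \quad\text{provided that}\quad
 \frac{\|\mathcal H(\eta)\|_2}{a_{\min}M}\le c_n\SRF^{-(2n^\star-2)}.
\end{equation}
The hypothesis is global. One very close pair, or one very weak source,
voids the guarantee for all frequencies, including strong isolated ones.

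Results with optimal rates carry similar hypotheses. The minimax bounds of
Batenkov, Goldman and Yomdin~\cite{BGY} are proved for
$\|\eta\|_\infty\le c_n\SRF^{-(2n^\star-1)}$. Katz, Diab and
Batenkov~\cite{KDB} obtain clump-by-clump rates for Prony's method under this
global condition and at fixed bandwidth. Ding, Epperly, Lin and
Zhang~\cite{DELZ} prove the rate $\Omega^{-3/2}$, up to logarithms, for ESPRIT
under random noise. They allow weak extra sources, but the dominant sources
must be separated from all others. The optimality theory of
Gradient-MUSIC~\cite{FLL} concerns well-separated frequencies.

Guarantees without separation are known for other algorithms. Wu and
Yang~\cite{WY} and Fan and Li~\cite{FL} recover a positive measure with $n$
atoms from $2n-1$ noisy moments, a problem whose optimal H\"older exponent is
$1/(2n-1)$. Li, Ni and Ying~\cite{LNY} locate positive sources at the
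Rayleigh scale. Fourier interpolation without a frequency
gap~\cite{CKPS,CCSW} reconstructs the signal as a whole. For ESPRIT itself,
it is common practice to discard small singular values~\cite{Kung,PT}.
Epperly, Lin and Nakatsukasa~\cite{ELN} analyze such a truncation at a
spectral gap for Hermitian pencils, and Segman, Sadka and Talmon~\cite{SST}
study order detection for the matrix pencil method. We know of no earlier
theorem giving optimal frequency errors for truncated ESPRIT when some clumps
are unresolved.

\subsection{Truncated ESPRIT and our contribution}

We assume that a number $\eps>0$ is available with
\begin{equation}\label{eq:eps}
 \eps\ge\min\Bigl\{\sqrt{M+1}\,\|\eta\|_2,\
 \sqrt2\,\log_2(2M+2)\,\|\mathcal H(\eta)\|_2\Bigr\}.
\end{equation}
It need not be small. If $\|\eta\|_\infty\le\delta$, then $\eps=3M\delta$ is
admissible. Write
\[
 \widehat H:=\mathcal H(y)=H+E,\qquad H=\Phi\diag(a)\Phi^\top,\qquad
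 E=\mathcal H(\eta),
\]
where $\Phi=(z_j^k)_{0\le k\le M,\,1\le j\le n}$, and let
$\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\widehat H$.
Given a gap parameter $G>1$, choose the order
\begin{equation}\label{eq:order}
 r:=\max\bigl\{1\le k\le n:\ \sigma_k\ge G\max\{\sigma_{k+1},4\eps\}\bigr\},
\end{equation}
with $r=0$ if the set is empty. Let $\widehat U$ hold the first $r$ left
singular vectors, and let $\widehat U_\uparrow$ and $\widehat U_\downarrow$
be its first and last $M$ rows. The \emph{roots}
$\widehat z_1,\ldots,\widehat z_r$ are the eigenvalues of
\[
 \widehat\Psi:=\widehat U_\uparrow^\dagger\widehat U_\downarrow,
\]
counted with multiplicity, and the \emph{estimates} are
$\widehat\omega_l=-\arg(\widehat z_l)/(2\pi)$. For $r=n$ this is the algorithm
of~\cite{LLF,HL}.

Since $r$ may be smaller than $n$, we first compare input and output as
linear functionals:
\begin{equation}\label{eq:mu}
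 \mu(f):=\sum_{j=1}^na_jf(z_j),\qquad
 \widehat\mu(f):=e_0^\top\widehat Uf(\widehat\Psi)\widehat U^*\widehat He_0.
\end{equation}
Here $e_0,\ldots,e_M$ is the standard basis, and $\widehat\mu=0$ if $r=0$.
The second functional is Kung's state-space realization~\cite{Kung}. For simple
roots it has the form $\sum_l\widehat a_lf(\widehat z_l)$.
Theorem~\ref{thm:main} shows that $\mu-\widehat\mu$ has size
$\mathcal O(\eps/M)$ on bounded holomorphic functions in an
$\mathcal O(1/M)$-neighborhood of the nodes. This is what we mean by backward
stability. No assumption is made on the separation, the amplitudes or the
size of the noise.

Suitable test functions then give the frequency bounds of
Theorem~\ref{thm:clump}. The table compares them with earlier results for
$\|\eta\|_\infty\le\delta$, fixed $n$ and amplitudes of order one. The last
three rows refer to a single clump $\cC$ with $m$ elements and
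$\SRF_\cC\ge1$, and they hold whatever happens in the other clumps.
\begingroup
\renewcommand{\arraystretch}{1.45}
\[
\begin{array}{c|c|c}
 \text{Result}&\text{Threshold for }\delta&\text{Error order}\\ \hline
 \text{\cite[Theorem 3(b)]{LLF}}&\Omega^{-1}\SRF^{-(4n^\star-3)}
   &\SRF^{2n^\star-2}\delta\\
 \text{\cite[Theorem 2.1]{HL}}&\SRF^{-(2n^\star-2)}
   &\SRF^{2n^\star-2}\delta\\ \hline
 \text{Theorem \ref{thm:clump}(a)}&\SRF_\cC^{-(2m-2)}
   &\Omega^{-1}\SRF_\cC^{2m-2}\delta\\
 \text{Theorem \ref{thm:clump}(b)}&\SRF_\cC^{-(m-1)}
   &\Omega^{-1}(\SRF_\cC^{m-1}\delta)^{1/m}\\
 \text{Theorem \ref{thm:clump}(c), }a_j>0&1&\Omega^{-1}\delta^{1/(2m-1)}
\end{array}
\]
\endgroup
The first three rows bound a matching distance. In the last two rows several
sources may share one estimate, and the error is the distance from each true
frequency to the nearest estimate.

The proof in~\cite{HL} writes the computed basis, after a change of
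coordinates, as a small perturbation of $\Phi$. This is impossible once a
singular value of $H$ drops below the noise. We use an orthonormal basis $Q$
of the range of $\Phi$ instead, in which the exact shift is a matrix $T$.
With $C=Q^*\widehat U$ and $\Sigma=\diag(\sigma_1,\ldots,\sigma_r)$, the key
estimate is, for fixed $n$,
\[
 \|(TC-C\widehat\Psi)\Sigma\|_2=\mathcal O(\eps/M).
\]
It involves no singular value of $\Phi$. The factor $1/M$ comes from the
Hankel structure: a shift of rows and a shift of columns differ only at the
boundary, and the retained singular vectors have small boundary entries.

\section{Stability of truncated single-snapshot ESPRIT}

From now on $\lesssim$ hides only absolute constants. For two multisets of
equal size in $\T$, $\md$ denotes the largest distance between paired points,
minimized over all pairings. Our main result is the following.

\begin{theorem}\label{thm:main}
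There is an absolute constant $c_0\ge1$ with the following property. Let
$M\ge c_0n^{7/2}$, let $\eps>0$ satisfy \eqref{eq:eps}, and take either
\begin{itemize}
\item[\textup{(I)}] $G=1+1/n$ and $L=K=c_0n^{7/2}$, or
\item[\textup{(II)}] $L=1$ and suitable constants $G\ge2$ and $K$ that
depend only on $n$.
\end{itemize}
Put
\[
 \ell=\frac LM,\qquad \nu=\frac{K\eps}M,\qquad
 \cD=\bigcup_{j=1}^n\{z\in\mathbb C:|z-z_j|\le\ell\}.
\]
Then $\widehat U_\uparrow$ has full column rank, every root is at distance
less than $\ell$ from a node, and no connected component of $\cD$ contains
more roots than nodes. Moreover,
\begin{equation}\label{eq:main}
 |\mu(f)-\widehat\mu(f)|\le\nu\max_{\cD}|f|
\end{equation}
for every function $f$ holomorphic in a neighborhood of $\cD$.
\end{theorem}

Since $\ell\le1$, the roots are nonzero and the estimates are well defined.

\begin{theorem}\label{thm:clump}
In the setting of Theorem~\ref{thm:main}, every estimate lies within
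$\ell/4$ of $\cX$. Let $\cC\subseteq\cX$ have $m\ge1$ elements and satisfy
$\dist_\T(\cC,\cX\setminus\cC)>\ell/2$. Let $\widehat\cC$ be the multiset of
estimates within $\ell/4$ of $\cC$, and put
$\kappa=\max\{1,mL\,\SRF_\cC\}$. Then $|\widehat\cC|\le m$, and the following
statements hold.
\begin{itemize}
\item[\textup{(a)}] If $m\kappa^{2m-2}\nu<a_\cC$, then $|\widehat\cC|=m$ and
\[
 \md(\cC,\widehat\cC)\le2m^3\ell\,\frac{\kappa^{2m-2}\nu}{a_\cC}.
\]
\item[\textup{(b)}] If $\omega_j\in\cC$ and $\kappa^{m-1}\nu<|a_j|$, then
\[
 \dist_\T(\omega_j,\widehat\cC)\le
 m\ell\Bigl(\frac{\kappa^{m-1}\nu}{|a_j|}\Bigr)^{1/m}.
\]
\item[\textup{(c)}] If all amplitudes in $\cC$ are positive, $\omega_j\in\cC$
and $\nu<a_j$, then
\[
 \dist_\T(\omega_j,\widehat\cC)\le
 3m^2\ell\Bigl(\frac{\nu}{a_j}\Bigr)^{1/(2m-1)}.
\]
\end{itemize}
\end{theorem}

Choice (I) makes $K$ and $L$ polynomial in $n$. Choice (II) has much larger
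$G$ and $K$, but only asks that $\cC$ be more than $1/\Omega$ away from the
other frequencies. It thus applies to every clump in the geometry
of~\cite{HL}, where the gaps exceed $5n^\star/M$. With choice (II), taking
$f(z)=z^k$ also shows that $\widehat\mu$ reproduces all $2M+1$ noiseless
samples to within $e^2\nu$.

\begin{remark}
The matrix $\mathcal H(\eta)$ is a submatrix of
$(\eta_{(p+q)\bmod(2M+1)})_{0\le p,q\le2M}$, whose singular values are the
moduli of the discrete Fourier transform of $\eta$. For independent
$\mathcal N_{\mathbb C}(0,\sigma^2)$ noise, a union bound therefore shows that
some $\eps\lesssim\sigma\sqrt M\log^{3/2}M$ is admissible with probability at
least $1-1/M$. For fixed $n$, part (a) then gives the rate
$\sigma\kappa^{2m-2}M^{-3/2}\log^{3/2}M/a_\cC$. This extends the bandwidth
scaling of~\cite{DELZ} to individual clumps.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

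The $k$th row of a matrix $X$ with $M+1$ rows is denoted by $X_k$,
$0\le k\le M$. Let $\phi(\xi)=(e^{-2\pi ik\xi})_{k=0}^M$. We use the atomic
norm~\cite{BTR}
\[
 \|u\|_\cA:=\inf\Bigl\{\sum_l|c_l|:u=\sum_lc_l\phi(\xi_l)\Bigr\}
 =\max\Bigl\{|p^\top u|:\ \max_{|z|=1}\Bigl|\sum_{k=0}^Mp_kz^k\Bigr|\le1\Bigr\}.
\]
It is invariant under conjugation and modulation, and
$\|u\|_\infty\le\|u\|_\cA\le\|u\|_2$. Define
\[
 Su=(u_1,\ldots,u_M,0)^\top,\qquad J=I-e_Me_M^\top,\qquad J'=I-e_0e_0^\top.
\]
Each of $S,S^\top,J,J'$ maps $\phi(\xi)$ to a unimodular multiple of
$\phi(\xi)$ plus a unimodular multiple of $e_0$ or $e_M$. Hence each has norm
at most $2$ with respect to $\|\cdot\|_\cA$.

Take a QR factorization $\Phi=QR$ with $Q^*Q=I_n$, and put
\[
 \Lambda=\diag(z_1,\ldots,z_n),\quad T=R\Lambda R^{-1},\quad
 A=R\diag(a)R^\top,\quad \beta=\max_{\|x\|_2=1}\|Qx\|_\cA.
\]
Then $T-\Lambda$ is strictly upper triangular, $\|Q_k\|_2\le\beta$, and
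\begin{equation}\label{eq:exact}
 H=QAQ^\top,\quad SQ=JQT,\quad S^\top Q=J'QT^{-1},\quad
 \mu(f)=Q_0f(T)AQ_0^\top.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app}. The second holds
uniformly over all node sets.

\begin{lemma}\label{lem:noise}
Under \eqref{eq:eps}, we have $\|E\|_2\le\eps$ and
$\|Eu\|_\cA\le\eps\|u\|_\cA$ for all $u$.
\end{lemma}

\begin{lemma}\label{lem:signal}
If $M/n^2$ exceeds a suitable absolute constant, then
\[
 \|T^{-1}\|_2\le2,\qquad \|T-\Lambda\|_{\mathrm F}\lesssim\frac{n^2}M,\qquad
 \beta^2\lesssim\frac{n^{5/2}}M.
\]
\end{lemma}

Suppose now that $r\ge1$, and set
\[
 \tau=\sigma_{r+1}+\eps,\qquad g=1-\sigma_{r+1}/\sigma_r.
\]
For large enough $c_0$, the rule \eqref{eq:order} and Lemma~\ref{lem:signal}
give
\begin{equation}\label{eq:standing}
 \sigma_r\ge4\eps,\qquad \tau\le\frac{5\sigma_r}{4G},\qquad
 g\ge1-\frac1G\ge\frac1{n+1}\ge16\beta^2.
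\end{equation}
In particular, the range of $\widehat U$ is uniquely determined. The roots and
$\widehat\mu$ do not depend on the orthonormal basis chosen in this range.
As $\widehat H$ is complex symmetric, we may use a basis $U$ from a Takagi
factorization:
\[
 \widehat H=U\Sigma U^\top+N,\qquad N=N^\top,\quad N\bar U=0,\quad U^*N=0,
 \quad\|N\|_2=\sigma_{r+1}.
\]
Write $U=QC+F$ with $C=Q^*U$ and $Q^*F=0$. We first show that the retained
vectors inherit the small atomic norm of the signal space.

\begin{lemma}\label{lem:atomic}
We have $\|F\|_2\le1/4$ and, for all $x\in\mathbb C^r$ and
$u\in\mathbb C^{M+1}$,
\[
 \|Ux\|_\cA\le2\beta\|x\|_2,\qquad
 \|F\Sigma x\|_\cA\le3\beta\eps\|x\|_2,\qquad
 \|Nu\|_\cA\le\eps\|u\|_\cA+4\beta\tau\|u\|_2.
\]
\end{lemma}
\begin{proof}
Since $\widehat H\bar U=U\Sigma$, we have
$U=H\bar U\Sigma^{-1}+E\bar U\Sigma^{-1}$. The second term has spectral norm
at most $1/4$. So the first has spectral norm at most $5/4$, and its range lies
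in that of $Q$. By Lemma~\ref{lem:noise}, the number
$b=\max_{\|x\|_2=1}\|Ux\|_\cA$ satisfies $b\le\frac54\beta+\frac14b$, whence
$b\le2\beta$. Both claims on $F$ follow from
$F\Sigma=E\bar U-QQ^*E\bar U$. Finally, $N-E=H-U\Sigma U^\top$ gives
\[
 N=E+QQ^*(N-E)-F\Sigma U^\top,
\]
and $\|N-E\|_2\le\tau$ yields the last claim.
\end{proof}

The following lemma is the heart of the proof. Let
$\Psi=U_\uparrow^\dagger U_\downarrow$.

\begin{lemma}\label{lem:key}
The matrix $U_\uparrow$ has full column rank, and the matrices
\[
 Z:=(TC-C\Psi)\Sigma,\qquad \Xi:=\Psi\Sigma-\Sigma\Psi^\top
\]
satisfy $\|Z\|_2+\|\Xi\|_2\lesssim\beta^2\tau/g$.
\end{lemma}
\begin{proof}
Put $\Gamma=U^*JU$ and $\Gamma'=U^*J'U$. The rows of $U$ have norm at most
$2\beta$, so the eigenvalues of both matrices are at least
$1-4\beta^2\ge3/4$. This proves the rank assertion. The forward and backward
least squares problems have solutions and residuals
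\[
 \Psi=\Gamma^{-1}U^*SU,\quad\rho=SU-JU\Psi,\qquad
 \Psi'=\Gamma'^{-1}U^*S^\top U,\quad\rho'=S^\top U-J'U\Psi'.
\]
Note that $\|\Psi\|_2,\|\Psi'\|_2\le4/3$, $U^*\rho=0$ and $J\rho=\rho$.

\emph{Step 1: an identity for the residuals.}
The Hankel structure says that $S\widehat HJ=J\widehat HS^\top$. Insert
$\widehat H=U\Sigma U^\top+N$ and multiply by $\bar U$ on the right. Using
$U^\top J\bar U=\bar\Gamma$ and $U^\top S^\top\bar U=\Psi^\top\bar\Gamma$,
we get
\[
 (SU\Sigma-JU\Sigma\Psi^\top)\bar\Gamma=JNS^\top\bar U-SNJ\bar U.
\]
From $N\bar U=0$ we obtain $NJ\bar U=-Ne_M\bar U_M$ and
$NS^\top\bar U=N\bar\rho'-Ne_0\bar U_0\bar\Psi'$. Therefore
\begin{equation}\label{eq:identity}
 (\rho\Sigma+JU\Xi)\bar\Gamma=JN\bar\rho'+Y,\qquad
 Y:=SNe_M\bar U_M-JNe_0\bar U_0\bar\Psi'.
\end{equation}
For any vector $v$, the scalars $v^*SNe_M$ and $v^*JNe_0$ are entries of
$NS^\top\bar v$ and $NJ\bar v$. Lemma~\ref{lem:atomic} thus gives
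\begin{equation}\label{eq:Y}
 \|v^*Y\|_2\lesssim\beta\tau\bigl(\|v\|_\cA+\beta\|v\|_2\bigr).
\end{equation}

\emph{Step 2: iteration.}
The orthogonal projection $\Pi=J-JU\Gamma^{-1}U^*J$ satisfies $\Pi JU=0$,
$\Pi\rho=\rho$, $\Pi J=\Pi$ and
$\|\Pi u\|_\cA\le2\|u\|_\cA+6\beta\|u\|_2$. For a vector $u$, define
$u^+=N\overline{\Pi u}$. Lemma~\ref{lem:atomic} yields a pair of inequalities
of Lasota--Yorke type,
\begin{equation}\label{eq:two-norms}
 \|u^+\|_2\le\sigma_{r+1}\|u\|_2,\qquad
 \|u^+\|_\cA\le2\eps\|u\|_\cA+10\beta\tau\|u\|_2.
\end{equation}
Multiply \eqref{eq:identity} by $u^*\Pi$ on the left and by $\bar\Gamma^{-1}$
on the right. The row $u^*\Pi N\bar\rho'$ is the conjugate of
$(u^+)^*\rho'$. With $t=((1-4\beta^2)\sigma_r)^{-1}$ and an absolute
constant $c$, it follows that
\begin{equation}\label{eq:recursion}
 \|u^*\rho\Sigma\|_2\le t\,\|(u^+)^*\rho'\Sigma\|_2
 +c\beta\tau\bigl(\|u\|_\cA+\beta\|u\|_2\bigr).
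\end{equation}
Starting from $S^\top\widehat HJ'=J'\widehat HS$, the same argument gives
\eqref{eq:two-norms} and \eqref{eq:recursion} with $\rho$ and $\rho'$
exchanged and with $\Pi$ replaced by $\Pi'=J'-J'U\Gamma'^{-1}U^*J'$.

Let $u^{(0)}=u$ and $u^{(k+1)}=(u^{(k)})^+$, using $\Pi$ and $\Pi'$
alternately. By \eqref{eq:standing}, we have $t\sigma_{r+1}\le1-g/2$,
$2\eps t\le2/3$ and $t\tau\le2$. Hence
\[
 s_2:=\sum_{k\ge0}t^k\|u^{(k)}\|_2\le\frac{2\|u\|_2}g,\qquad
 s_\cA:=\sum_{k\ge0}t^k\|u^{(k)}\|_\cA
 \le\|u\|_\cA+\frac23s_\cA+20\beta s_2.
\]
Since $s_\cA\le s_2<\infty$, we get $s_\cA\le3\|u\|_\cA+60\beta s_2$.
Now iterate \eqref{eq:recursion}. The remainder tends to zero because
$t^k\|u^{(k)}\|_2\to0$, and so
\begin{equation}\label{eq:rho}
 \|u^*\rho\Sigma\|_2\lesssim
 \beta\tau\Bigl(\|u\|_\cA+\frac\beta g\|u\|_2\Bigr).
\end{equation}
The same bound holds for $\rho'$. Taking $u=Qx$ in the first bound, and using
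$\|u\|_\cA\le\|u\|_2$ in the second, gives
\begin{equation}\label{eq:rho2}
 \|Q^*\rho\Sigma\|_2\lesssim\beta^2\tau/g,\qquad
 \|\rho'\Sigma\|_2\lesssim\beta\tau/g.
\end{equation}

\emph{Step 3: the two estimates.}
Multiplying \eqref{eq:identity} by $U^*$ gives
$\Gamma\Xi\bar\Gamma=-U_M^*e_M^\top N\bar\rho'+U^*Y$. The first term has norm
at most $2\beta\sigma_{r+1}\|\rho'\|_2\le2\beta\|\rho'\Sigma\|_2$, and
$\|U^*Y\|_2\lesssim\beta^2\tau$ by \eqref{eq:Y}. This proves the bound on
$\Xi$. By \eqref{eq:standing}, the matrix
\begin{equation}\label{eq:B}
 B:=\Sigma^{-1}\Psi\Sigma=\Psi^\top+\Sigma^{-1}\Xi
\end{equation}
therefore satisfies $\|B\|_2\lesssim1$. Next, \eqref{eq:exact} and $Q^*F=0$ give
\[
 Q^*SU=Q^*JQ\,TC-(Q_0T^{-1})^*F_0,\qquad Q^*JU=Q^*JQ\,C-Q_M^*F_M,
\]
and hence
\[
 Q^*\rho\Sigma=Q^*JQ\,Z-(Q_0T^{-1})^*F_0\Sigma+Q_M^*F_M\Sigma B.
\]
By Lemmas~\ref{lem:signal} and~\ref{lem:atomic}, the last two terms have norm
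$\lesssim\beta^2\eps$. The eigenvalues of $Q^*JQ$ are at least $1-\beta^2$,
so \eqref{eq:rho2} proves the bound on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constants $c_1,c_2,c_3$ below are absolute and independent of $c_0$.
Weyl's inequality gives $\sigma_{n+1}\le\eps$. For $r<k\le n$, maximality in
\eqref{eq:order} gives
$\max\{\sigma_k,4\eps\}\le G\max\{\sigma_{k+1},4\eps\}$. Thus, also when $r=0$,
\begin{equation}\label{eq:tau}
 \tau=\sigma_{r+1}+\eps\le5G^n\eps.
\end{equation}
Call $z$ \emph{exterior} if $|z-z_j|\ge\ell$ for all $j$. The matrix
$T-\Lambda$ is strictly triangular and has norm at most $c_1n^2/M$. As
in~\cite{Henrici}, a finite Neumann series gives, for exterior $z$,
\begin{equation}\label{eq:resolvent}
 \|(z-T)^{-1}\|_2\le\frac W\ell,\qquad
 W:=\sum_{k=0}^{n-1}\Bigl(\frac{c_1n^2}L\Bigr)^k.
\end{equation}

Let $r\ge1$. Since $\|F\|_2\le1/4$, the matrix $C$ has full column rank and
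$\|C^\dagger\|_2\le4/3$. By \eqref{eq:B},
$TC-CB^\top=(Z+C\Xi)\Sigma^{-1}$. Consequently,
\[
 \widetilde T:=T-(Z+C\Xi)\Sigma^{-1}C^\dagger
 \qquad\text{satisfies}\qquad \widetilde TC=CB^\top.
\]
So the roots form a submultiset of the eigenvalues of $\widetilde T$.
Lemma~\ref{lem:key} and \eqref{eq:standing} give
$\|\widetilde T-T\|_2\lesssim\beta^2/(G-1)$, that is,
\[
 \frac W\ell\|\widetilde T-T\|_2\le\frac{c_2n^{5/2}W}{L(G-1)}.
\]
In case (I), $W\le2$ and the right side is at most $1/2$ once $c_0$ is large.
In case (II) we achieve the same by setting $G=2+2c_2n^{5/2}W$. Hence no matrix
on the segment from $T$ to $\widetilde T$ has an exterior eigenvalue. By
continuity of eigenvalues, each component of $\cD$ contains as many eigenvalues
of $\widetilde T$ as nodes. This proves the assertions about the roots. It also
shows that, for exterior $z$,
\[
 \|(z-B)^{-1}\|_2=\|C^\dagger(z-\widetilde T)^{-1}C\|_2\le3W/\ell.
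\]

Put $X=(z-T)^{-1}$ and $\widehat X=(z-B)^{-1}$. Since
$U^*\widehat H=\Sigma U^\top$, we have
$\widehat\mu(f)=U_0\Sigma f(B)U_0^\top$. Together with \eqref{eq:exact} and
Cauchy's formula, this gives
\[
 \mu(f)-\widehat\mu(f)=\frac1{2\pi i}\int_{\partial\cD}f(z)\psi(z)\,dz,\qquad
 \psi(z):=Q_0XAQ_0^\top-U_0\Sigma\widehat XU_0^\top.
\]
We have $Q_0C=U_0-F_0$ and $XC\Sigma-C\Sigma\widehat X=XZ\widehat X$.
Therefore
\[
 \psi(z)=Q_0X(A-C\Sigma C^\top)Q_0^\top-Q_0XC\Sigma F_0^\top
 +Q_0XZ\widehat XU_0^\top-F_0\Sigma\widehat XU_0^\top.
\]
Here $A-C\Sigma C^\top=Q^*(N-E)\bar Q$ has norm at most $\tau$.
Lemmas~\ref{lem:atomic} and~\ref{lem:key} bound the other terms, and we obtain
\[
 |\psi(z)|\lesssim\beta^2\tau\,\frac W\ell
 \Bigl(1+\frac{(n+1)\beta^2W}{\ell}\Bigr)\qquad(z\text{ exterior}).
\]
If $r=0$, the same bound holds for $\psi=Q_0XAQ_0^\top$, because then
$\|A\|_2=\|H\|_2\le\tau$. The boundary $\partial\cD$ consists of exterior
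points and has length at most $2\pi n\ell$. With \eqref{eq:tau} and
Lemma~\ref{lem:signal}, we conclude that
\[
 |\mu(f)-\widehat\mu(f)|\le
 c_3n^{7/2}G^nW\Bigl(1+\frac{n^{7/2}W}L\Bigr)\,\frac\eps M\max_\cD|f|.
\]
In case (I), the factor in front of $\eps/M$ is at most $6ec_3n^{7/2}$, which
is at most $K$ for large $c_0$. In case (II), we define $K$ to be this factor.
\end{proof}

\begin{remark}
For small noise, Lemma~\ref{lem:key} can be combined with the change of basis
used in~\cite{HL}. Take choice (I) and suppose that
$a_{\min}\sigma_{\min}(\Phi)^2\ge9\eps$. Then $\sigma_n\ge8\eps$, so $r=n$,
$g\ge7/8$ and $\tau\le2\eps$. From $\|A-C\Sigma C^\top\|_2\le\tau$ we get
$\|\Sigma^{-1}C^{-1}A\|_2\le2$, and thus
$\|\Sigma^{-1}C^{-1}R\|_2\le2/(a_{\min}\sigma_{\min}(\Phi))$. The matrix $\Psi$
is similar to $\Lambda-R^{-1}Z\Sigma^{-1}C^{-1}R$. The eigenvalues of a
perturbed diagonal matrix can be matched with its diagonal entries to within
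$2n-1$ times the norm of the perturbation~\cite[Chapter~IV, Theorem~3.3]{SS}.
Hence
\[
 \md(\omega,\widehat\omega)\lesssim
 \frac{n^{7/2}}M\cdot\frac{\eps}{a_{\min}\sigma_{\min}(\Phi)^2}.
\]
With equality in \eqref{eq:eps}, inserting \cite[Lemma~2.2]{HL} gives the
error bound of \cite[Theorem~2.1]{HL} multiplied by
$\mathcal O(n^{5/2}M^{-1}\log M)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:clump}}

We test \eqref{eq:main} with polynomials that vanish at the roots. Annihilating
polynomials play a similar role in the resolution limits of Liu and
Zhang~\cite{LZ}, and Newton interpolation is used for moment comparison
in~\cite{WY}.

\begin{proof}[Proof of Theorem~\ref{thm:clump}]
If $|z_j-\widehat z_l|<1$, then
$|\omega_j-\widehat\omega_l|_\T\le\frac1{2\pi}\arcsin|z_j-\widehat z_l|
\le\frac14|z_j-\widehat z_l|$. In all cases, therefore,
\begin{equation}\label{eq:arg}
 |\omega_j-\widehat\omega_l|_\T\le\tfrac12|z_j-\widehat z_l|.
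\end{equation}
Also $|z_j-z_k|\ge4|\omega_j-\omega_k|_\T$. So every estimate is within
$\ell/4$ of $\cX$, the discs around the nodes of $\cC$ are disjoint from the
other discs, and $\widehat\cC$ comes precisely from the roots in the former.
In particular, $|\widehat\cC|\le m$.

Fix a component $\cD'$ of the union of these discs. It contains $p\le m$ nodes
and $s\le p$ roots, and its diameter is at most $D:=2m\ell$. Below, all sums
and products run over the nodes in $\cD'$. Let $q$ be the monic polynomial
whose zeros are the $s$ roots. For a polynomial $w$, let $f=qw$ near $\cD'$ and
$f=0$ near the other components of $\cD$. Then $f(\widehat\Psi)=0$, and
\eqref{eq:main} gives
\begin{equation}\label{eq:test}
 \Bigl|\sum_ka_kq(z_k)w(z_k)\Bigr|\le\nu D^s\max_{\cD'}|w|.
\end{equation}
Let $P_j(z)=\prod_{k\ne j}(z-z_k)$. As $|z_j-z_k|\ge4\Delta_\cC\ge D/\kappa$,
we have $|P_j(z_j)|\ge(D/\kappa)^{p-1}$. Taking $w=P_j$ yields
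\begin{equation}\label{eq:q}
 |q(z_j)|\le D^s\,\frac{\kappa^{m-1}\nu}{|a_j|}.
\end{equation}

(a) Put $\theta=m\kappa^{2m-2}\nu/a_\cC<1$ and $b_j=q(z_j)/P_j(z_j)$. By
\eqref{eq:q}, $\sum_j|b_j|\le\theta D^{s-p+1}$. Suppose that $s<p$, and pick
$z_*\in\cD'$. Comparing leading coefficients in the Lagrange formula for
$q(z)(z-z_*)^{p-1-s}$ gives $1=\sum_jb_j(z_j-z_*)^{p-1-s}$. The right side has
modulus at most $\theta$, a contradiction. Thus $s=p$ and
\[
 q(z)=q_0(z)\Bigl(1+\sum_j\frac{b_j}{z-z_j}\Bigr),\qquad
 q_0(z)=\prod_j(z-z_j).
\]
This is the classical representation by Weierstrass corrections. It shows that,
for $0\le t\le1$, all zeros of $q_0+t(q-q_0)$ lie in the closed discs of radius
$\theta D$ about the nodes. By continuity, each component of the union of these
discs contains as many roots as nodes. The roots and nodes can thus be paired
within distance $(2p-1)\theta D$. Apply \eqref{eq:arg} in every component
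$\cD'$.

(b) The hypothesis and \eqref{eq:q} exclude $s=0$. If $d$ is the distance from
$z_j$ to the nearest root in $\cD'$, then $d\le D$ and
$(d/D)^m\le(d/D)^s\le\kappa^{m-1}\nu/|a_j|$. Now use \eqref{eq:arg}.

(c) If $s=0$, then \eqref{eq:test} with $w=1$ gives $a_j\le\nu$, which is
excluded. Define $d$ as in (b). We may assume that $d>0$, and we put
$h=d/(3m^2)$. One of the $m$ annuli $\{lh<|z-z_j|\le(l+1)h\}$, $0\le l<m$,
contains no node of $\cD'$. Let $\mathcal J$ be the set of nodes of $\cD'$
enclosed by this annulus. They lie within $mh$ of $z_j$ and at distance at
least $h$ from the remaining nodes of $\cD'$.

Let $w$ interpolate the indicator function of $\mathcal J$ at the $p$ nodes,
listed with those of $\mathcal J$ first. A divided difference of order
$k\ge1$ on consecutive nodes vanishes unless its two end nodes lie in different
groups. By induction, it has modulus at most $(2/h)^k$. Newton's formula gives
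\[
 \max_{\cD'}|w|\le\sum_{k<p}(2D/h)^k\le2(6m^2D/d)^{m-1}.
\]
For $z_k\in\mathcal J$ we have
$|q(z_k)/q(z_j)-1|\le(1+mh/d)^m-1\le e^{1/3}-1<1$, so $q(z_k)/q(z_j)$ has
positive real part. Divide the sum in \eqref{eq:test} by $q(z_j)$, take real
parts, and use $|q(z_j)|\ge d^s$. This gives
\[
 a_j\le2\nu\Bigl(\frac Dd\Bigr)^m\Bigl(\frac{6m^2D}d\Bigr)^{m-1}
 \le\nu\Bigl(\frac{3mD}d\Bigr)^{2m-1}.
\]
Solving for $d$ and using \eqref{eq:arg} completes the proof.
\end{proof}

\section{Sharpness}

We first show that the truncation cannot be omitted, even for two positive
sources.

\begin{proposition}\label{prop:fixed}
Let $M\ge3$, $0<\gamma\le1$, $\cX=\{\pm\Delta/2\}$ and $a_1=a_2=1/2$. For
every sufficiently small $\Delta>0$ there is a noise vector with
$\|\eta\|_2\le3\gamma$ and $\|\mathcal H(\eta)\|_2\le3\gamma$ for which both
estimates of ESPRIT of order $2$ are at distance at least
$\frac17\sqrt{\gamma/M}$ from $\cX$.
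\end{proposition}

For fixed $\gamma$, this error is of the order of $\sqrt M$ Rayleigh lengths.
On the same data, Theorem~\ref{thm:clump}(c) locates both sources within
$\mathcal O(M^{-4/3}\log^{1/3}M)$.

\begin{proof}
Put $\lambda=-\gamma(M-1)/(M-\gamma)$, $\alpha=\lambda-\gamma/(M-1)$ and
$\alpha'=\lambda-\gamma$. Then $|\lambda|\le\gamma$ and
$|\alpha|,|\alpha'|\le2\gamma$. Take $y=(1+\alpha,1,\ldots,1,1+\alpha')$.
The noiseless samples $\cos(\pi k\Delta)$ tend to $1$ as $\Delta\to0$, so the
noise bounds hold for small $\Delta$. With $\mathbf1$ the all-ones vector,
\[
 \widehat H=\mathbf1\mathbf1^\top+\alpha e_0e_0^\top+\alpha'e_Me_M^\top.
\]
Let $u=(\mathbf1-e_0-e_M)/(M-1)$. The vector $w=(M-1)e_0-(M-\gamma)u+e_M$
satisfies $\mathbf1^\top w=\gamma$ and $\widehat Hw=\lambda w$. The Rayleigh
quotient of $u$ is $M-1>|\lambda|$, and that of $e_M-u$ is
$\alpha'(M-1)/M<-|\lambda|$. The matrix $\widehat H$ is real symmetric of rank
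at most three. Its leading two-dimensional singular subspace is therefore
\[
 \operatorname{span}\{\mathbf1,e_0,e_M\}\cap w^\perp
 =\{x\mathbf1+se_0+te_M:\ \gamma x+(M-1)s+t=0\}.
\]
If $z$ is a root, then some nonzero $v$ in this subspace has
$v_\downarrow-zv_\uparrow$ orthogonal to $e_0$ and $\mathbf1$ in
$\mathbb C^M$. This means that
\[
 x(1-z)=zs,\qquad (M-1)x(1-z)+t=0.
\]
If $x=0$, then $t=s=0$, so $x\ne0$. Eliminating $s$ and $t$ gives
$(M-1)(z-1)^2+\gamma z=0$. Hence $z=e^{\pm i\vartheta}$ with
$2\sin(\vartheta/2)=\sqrt{\gamma/(M-1)}$. Both estimates are at distance at
least $\frac1{2\pi}\sqrt{\gamma/M}$ from $0$, and the claim follows for small
$\Delta$.
\end{proof}

Some knowledge of the noise level is also needed. Consider a unit source at
$1/2$ and two unit sources at $\pm\Delta/2$. For small $\Delta$, noise of size
$\mathcal O(\delta)$ turns their samples into the exact samples of one source
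at $0$ and two sources at $1/2\pm\sqrt\delta/M$. A method that is exact on all
noiseless three-term signals then misplaces the isolated source by
$\sqrt\delta/M$, while Theorem~\ref{thm:clump}(a) gives
$\mathcal O(\delta/M)$.

We turn to limits that apply to all methods. The rate in part (a) is the
minimax rate of~\cite{BGY}. The noise range in part (b) has the largest possible
order. Indeed, the amplitudes $(-1)^j\binom{m-1}j$ at the frequencies
$\xi+j\Delta$, $0\le j<m$, give samples of modulus at most
$(2\pi\Omega\Delta)^{m-1}$. Noise of this size erases the clump for every $\xi$.
The next result shows that the rate in part (c) is optimal. Its proof uses a
one-parameter family of Gauss-type quadrature rules.

\begin{proposition}\label{prop:lower}
For each $m\ge1$ there is a constant $c(m)>0$ with the following property. Let
$0<\delta\le1$, and consider any method that maps the data to at most $m$
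frequencies. There are $m$ frequencies in $[-1/M,1/M]$, amplitudes in
$[c(m),1]$ and noise with $\|\eta\|_\infty\le\delta$ such that some true
frequency is at distance at least $c(m)M^{-1}\delta^{1/(2m-1)}$ from the output.
\end{proposition}
\begin{proof}
Let $h=(\delta/m)^{1/(2m-1)}/(16\pi mM)$. For
$\theta\in[\frac\pi{8m},\frac\pi{4m}]$ and $0\le j<m$, set
\[
 \theta_j=\theta+\pi j/m,\qquad \omega_j=h\tan\theta_j,\qquad
 a_j=\cos^{2m-2}\theta_j.
\]
Then $|\cos\theta_j|\ge1/(4m)$, so $a_j\ge(4m)^{2-2m}$ and
$|\omega_j|\le4mh$. For $0\le l\le2m-2$, the function
$\cos^{2m-2-l}\theta\,\sin^l\theta$ is a trigonometric polynomial of degree at
most $m-1$ in $2\theta$. Hence $\sum_ja_j\omega_j^l$ does not depend on
$\theta$. By Taylor's formula, the samples of all these signals lie within
$m(16\pi mMh)^{2m-1}=\delta$ of one fixed vector $y$. As $\theta$ varies,
$\omega_0$ sweeps an interval of length at least $\pi h/(8m)$. This interval
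contains a point at distance at least $\pi h/(16m^2)$ from the output on $y$.
\end{proof}

\section{Conclusion}

Cutting the singular value decomposition at a gap above the noise makes
single-snapshot ESPRIT backward stable, with no separation or signal-to-noise
hypothesis. The global threshold in \eqref{eq:HL} is replaced by conditions on
each clump alone. Resolvable clumps attain the minimax rate, including its
factor $\Omega^{-1}$, and unresolved positive clumps attain the optimal rate
$\Omega^{-1}\delta^{1/(2m-1)}$.

The results have some limits. We need $M\gtrsim n^{7/2}$, and we lose a factor
$\log M$ in the noise threshold when only $\|\mathcal H(\eta)\|_2$ is known.
Our thresholds also depend on $n$ less favorably. Thus \cite[Theorem~2.1]{HL}
still covers parameters that we do not. For Theorem~\ref{thm:clump}(b), we have
shown that the noise range is optimal, but we make no such claim for the
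exponent $1/m$.

\appendix
\section{Technical lemmas}\label{app}

We identify a polynomial with its coefficient vector.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The first claim follows from $\|E\|_{\mathrm F}\le\sqrt{M+1}\|\eta\|_2$.
Define a linear functional by $\mathcal L(z^k)=\eta_k$ for $0\le k\le2M$, and
put $d_h(z)=1+z+\cdots+z^{h-1}$. Let $p$ have degree at most $M$ and satisfy
$|p|\le1$ on the unit circle. It suffices to bound
\[
 p^\top E\phi(\xi)=\mathcal L\bigl(p(z)\,d_{M+1}(\zeta z)\bigr),
 \qquad\zeta=e^{-2\pi i\xi},
\]
by each of the two quantities in \eqref{eq:eps}. The bound
$\sqrt{M+1}\|\eta\|_2$ follows from Cauchy--Schwarz and Parseval's identity.

For the other bound, let $\deg u+\deg v\le M$ and $k=M-\deg v$. Write
$pu=u_1+z^ku_2$ with $\deg u_1<k$. The polynomials $u_1$, $u_2$, $v$ and $z^kv$
all have degree at most $M$, and $\|u_1\|_2^2+\|u_2\|_2^2\le\|u\|_2^2$. Hence
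\begin{equation}\label{eq:triple}
 |\mathcal L(puv)|\le|u_1^\top Ev|+|u_2^\top E(z^kv)|
 \le\sqrt2\,\|E\|_2\|u\|_2\|v\|_2.
\end{equation}
Put $\chi_h=h^{-1}d_hd_{M+2-h}$, so that $\chi_1=d_{M+1}$. Multiplying by
$(1-z)^2$, one checks that
\[
 \chi_h-\chi_{2h}=\frac1{2h}\bigl(1+z^{M+2-2h}\bigr)d_h^2\qquad(2h\le M+1).
\]
Let $b$ be the largest power of two not exceeding $M+1$. Then $M+2-b\le b$ and
\[
 d_{M+1}=\chi_b+\sum_{h=1,2,4,\ldots,b/2}(\chi_h-\chi_{2h}).
\]
Substitute $\zeta z$ for $z$. By \eqref{eq:triple} and $\|d_h\|_2=\sqrt h$,
each of these $1+\log_2b$ terms contributes at most $\sqrt2\|E\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
We first bound $Q_0$ using a polynomial of the kind introduced by Hal\'asz;
see~\cite{Turan}. Let $d=\lfloor M/n\rfloor$ and
$\mathcal F(t)=|(d+1)^{-1}\sum_{k=0}^de^{2\pi ikt}|^2$. For $|t|\le1/(d+1)$,
keeping the pairs with $|k-l|\le(d+1)/2$ shows that
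\[
 1-\mathcal F(t)=\frac2{(d+1)^2}\sum_{k,l=0}^d\sin^2\bigl(\pi(k-l)t\bigr)
 \gtrsim(d+1)^2t^2.
\]
For $1/(d+1)\le|t|\le1/2$ we have $\mathcal F(t)\le(2(d+1)t)^{-2}\le1/4$.
Thus $\int_\T\log(1-\mathcal F)\ge-c/d$ with an absolute constant $c$.
By the Fej\'er--Riesz theorem, $1-\mathcal F(t)=|h(e^{2\pi it})|^2$ for a
polynomial $h$ of degree at most $d$ without zeros in the open unit disc. Then
$h(1)=0$, $|h|\le1$ on the circle, and $|h(0)|^2\ge e^{-c/d}$ by Jensen's
formula. The polynomial $p(z)=\prod_jh(z/z_j)$ has degree at most $M$ and
satisfies $p^\top Q=0$ and $\|p\|_2\le1$. Therefore
\[
 e^{-cn/d}\le|p(0)|^2=|p^\top(I-QQ^*)e_0|^2\le1-\|Q_0\|_2^2,
\]
and so $\|Q_0\|_2^2\lesssim n^2/M$. Under the hypothesis of the lemma we may
assume that $\|Q_0\|_2^2\le3/4$.

The rows of $QT$ are $Q_1,\ldots,Q_M,Q_MT$, which gives
\[
 T^*T=I-Q_0^*Q_0+(Q_MT)^*(Q_MT).
\]
Hence at most one singular value of $T$ is below $1$, and at most one is
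above $1$. Their product is $|\det T|=1$. The smallest singular value $s$
satisfies $1\ge s^2\ge1-\|Q_0\|_2^2\ge1/4$, so $\|T^{-1}\|_2\le2$. As $T$ is
triangular with diagonal $\Lambda$,
\[
 \|T-\Lambda\|_{\mathrm F}=\bigl(\|T\|_{\mathrm F}^2-n\bigr)^{1/2}
 =s^{-1}-s\le2\|Q_0\|_2^2\lesssim n^2/M.
\]

It remains to bound $\beta$, for which we follow the standard proof of Carlson's
inequality. Let $q$ be the $j$th column of $Q$, and let $t_j$ be the norm of the
$j$th column of $T-\Lambda$. Then $\|q_\downarrow-z_jq_\uparrow\|_2\le t_j$.
After a modulation we may assume that $z_j=1$. Put $P=M+1$ and expand the
$2P$-periodic sequence $(q_0,\ldots,q_M,q_M,\ldots,q_0)$ as
$\sum_{-P<l\le P}b_le^{\pi ikl/P}$. Parseval's identity and
$|e^{\pi il/P}-1|\ge2|l|/P$ give
\[
 \sum_l|b_l|^2=\frac1P,\qquad
 \sum_ll^2|b_l|^2\le\frac{\lambda^2}P\quad\text{for every }\lambda>\frac{Pt_j}2.
\]
By Cauchy--Schwarz,
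\[
 \|q\|_\cA^2\le\Bigl(\sum_l|b_l|\Bigr)^2
 \le\frac2P\sum_{l\in\mathbb Z}\frac1{1+l^2/\lambda^2}
 \le\frac{2(1+\pi\lambda)}P.
\]
Thus $\|q\|_\cA^2\le2/P+\pi t_j$. Summing over the columns yields
\[
 \beta^2\le\frac{2n}P+\pi\sqrt n\,\|T-\Lambda\|_{\mathrm F}
 \lesssim\frac{n^{5/2}}M.\qedhere
\]
\end{proof}

\end{document}
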